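# A sharp mixing threshold for the variance of sample autocovariances at large lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** White noise tests for dependent data usually assume that sums of the lagged products $X_jX_{j+h}$ have a non-degenerate variance. We ask how far this variance can be from Bartlett's value at a large lag $h$ when only moments and a mixing rate are known. For possibly non-stationary white noise with unit variance and $\rho$-mixing coefficients at most $\kappa/(\sqrt k\log k)$, the possible limits of the long-run variance form exactly the interval $[(1-\kappa\log 2)_+^2,(1+\kappa\log 2)^2]$. This identifies the critical rate for Bartlett's formula and the critical constant $1/\log 2$ for non-degeneracy. Under $\beta$-mixing, in contrast, a logarithmic rate already makes Bartlett's formula a lower bound.

## 1 Introduction

The confidence bands of a correlogram rest on the formula of Bartlett (1946). For a stationary series with autocovariance function $\gamma$ and a large lag $h$, it assigns the variance $n\sum_k\gamma(k)^2$ to $\sum_{j\le n}X_jX_{j+h}$. Romano and Thombs (1996) showed that the classical bands can be badly wrong at a fixed lag when the data are uncorrelated but dependent. At diverging lags the formula is restored for stationary functions of iid variables with summable dependence measures, see Wu (2009) and Xiao and Wu (2014). For $\rho$-mixing data, the usual summation of fourth order cumulants gives the same conclusion when $\sum_k\rho(k)<\infty$.

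Bootstrap tests avoid the formula, but they need a lower bound on the variance. Hill and Motegi (2020, Assumption 2(d)) impose one on every finite set of lags. Bastian (2024), who tests for relevant deviations from white noise in non-stationary $\beta$-mixing data, asks for less. His Assumption (V) concerns just one of the lags and time points at which the local autocovariance is nearly maximal.

It is natural to ask at which lags such an assumption can fail. It can fail at any given $h\ge3$. Let $(u_i)$ be the stationary Markov chain on the sphere of radius $\sqrt h$ in $\mathbb R^h$ for which $u_{i+1}$ is uniform among the points orthogonal to $u_i$, and list the coordinates one after another. The result is a bounded, geometrically $\beta$-mixing white noise whose sums of lag-$h$ products are bounded. Its mixing constants depend on $h$, however, which leads to the question of this paper:

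> For a prescribed mixing rate, can the variance degenerate at arbitrarily large lags, and how far can it be from Bartlett's value?

**Our Contributions:** Let $\mathcal W_\kappa$ be the class of white noises with unit variance, a fixed bound on the 16th moments, and $\rho(k)\le\kappa/(\sqrt k\log k)$ for $k\ge2$. We prove that
$$
\begin{aligned}
\lim_{h\to\infty}\ \inf_{X\in\mathcal W_\kappa}\ \liminf_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^nX_jX_{j+h}&=(1-\kappa\log2)_+^2,\\
\lim_{h\to\infty}\ \sup_{X\in\mathcal W_\kappa}\ \limsup_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^nX_jX_{j+h}&=(1+\kappa\log2)^2 .
\end{aligned}\tag{1.1}
$$
The underlying inequality covers correlated data, arbitrary bounded weights and every sample size. We complement it in two ways.

1. Bartlett's value is an asymptotic lower bound under $\beta$-mixing with a logarithmic rate. For bounded $\alpha$-mixing data the critical polynomial exponent is $1/2$.
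2. On average over lags, Bartlett's formula holds under every polynomial $\rho$-mixing rate.

To our knowledge these thresholds have not been studied before. The exponent $1/2$ is familiar from McLeish (1975) and Maxwell and Woodroofe (2000), see Merlevède et al. (2019) for non-stationary data. Those conditions lead to the series $\sum_k\rho(k)/\sqrt k$, which diverges at our rate. The reason for (1.1) is that only distances between $\sqrt h$ and $h$ can affect the variance, and $\int_{\sqrt h}^h dk/(k\log k)=\log2$.

Some of our tools are borrowed. The halving argument goes back to Ibragimov (1975) and Bradley (1981). The superadditivity used for $\beta$-mixing is a form of the inequality of Stam (1959), see Verdú and Guo (2006). Our examples combine products of random signs, as in classical constructions of pairwise independent sequences (Janson, 1988), with Gaussian sequences of the kind studied by Ibragimov and Rozanov (1978).

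**Additional Notations.** Intervals are finite sets of consecutive integers, and a white noise is a centered uncorrelated sequence. For signs $y_t$ we write $y_S=\prod_{t\in S}y_t$. Constants $C$ may change from line to line. Unless stated otherwise, $o(\cdot)$ refers to $h\to\infty$ and is uniform over all intervals, weights and processes that satisfy the assumptions with the same constants.

## 2 Sums of Lagged Products

Let $(X_j)_{j\in\mathbb Z}$ be real valued and centered, and let $\Sigma_{ij}=\mathbb E[X_iX_j]$. A finite sample can be extended by independent signs, so triangular arrays are included. For weights $|w_j|\le1$ and an interval $I$ put
$$
S_h(I)=\sum_{j\in I}w_jX_jX_{j+h},\qquad V_h(I)=\operatorname{Var}S_h(I),\qquad B_h(I)=\sum_{i,j\in I}w_iw_j\Sigma_{ij}\Sigma_{i+h,j+h}.
$$
The quantity $B_h(I)$ is the non-stationary form of Bartlett's value. It is the variance of $\sum_{j\in I}w_jX_jX'_{j+h}$, where $X'$ is an independent copy of $X$. For a white noise with unit variance it equals $\sum_{j\in I}w_j^2$.

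### 2.1 Assumptions

Let $\mathcal F_a=\sigma(X_j:j\le a)$ and $\mathcal F^a=\sigma(X_j:j\ge a)$. The mixing coefficients (see Bradley, 2005) are the suprema over $a$ of three measures of dependence between $\mathcal F_a$ and $\mathcal F^{a+k}$. For $\rho(k)$ this is the maximal correlation, and for $\alpha(k)$ the largest absolute covariance of indicators. For $\beta(k)$ it is the total variation distance between the joint law and the product law. We always assume the following.

**(M)** $\mathbb EX_j^2\le1$ and $\|X_j\|_q\le K$ for all $j$ and some $q\ge16$.

**(S)** $\operatorname{Var}(\sum_jc_jX_j)\le\Lambda\sum_jc_j^2$ for all finitely supported $(c_j)$.

Condition (S) corresponds to a bounded spectral density, and for a white noise it follows from (M). Each theorem also uses one of the following mixing conditions.

**(R)** $\rho(k)\le\kappa/(\sqrt k\log k)$ for all $k\ge k_0$, where $k_0\ge2$.

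**(P)** $\rho(k)\le Kk^{-c}$ for some $c>0$.

**(A)** $\alpha(k)\le Kk^{-\mu}$ for some $\mu>q/(2q-4)$.

**(B)** $\beta(k)\le K(\log k)^{-\nu}$ for $k\ge2$ and some $\nu>1$.

### 2.2 The critical rate and the critical constant

**Theorem 2.1.** *Assume (M), (S) and (R). Then*
$$
\big|\sqrt{V_h(I)}-\sqrt{B_h(I)}\big|\le(\kappa\log2+o(1))\sqrt{|I|}.
$$

The constant cannot be improved in either direction.

**Theorem 2.2.** *Let $\kappa>0$, $s\ge0$ and $|s-1|\le\kappa\log2$. There are white noises $X^{(h)}$ with values $\pm1$ that satisfy (R) with $k_0=2$ and*
$$
\lim_{h\to\infty}\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^nX_j^{(h)}X_{j+h}^{(h)}=s^2 .
$$

**Remark 2.3.**

1. The two theorems give (1.1). In particular, Bartlett's formula holds at large lags if $\rho(k)=o(1/(\sqrt k\log k))$. The large lags are uniformly non-degenerate on $\mathcal W_\kappa$ if and only if $\kappa<1/\log2$.
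2. A single white noise attains both limits in (1.1). Concatenate independent stretches of the $X^{(h)}$ for the two extreme values of $s$. Use each of them infinitely often, with lengths growing so fast that each stretch dominates its predecessors. A cut splits at most one stretch, so (R) is preserved.

### 2.3 Lower bounds under weaker rates

**Theorem 2.4.**

*(i) Assume (M), (S) and either (A) or (B). Then $V_h(I)\ge B_h(I)-o(|I|)$.*

*(ii) This is false for $\mu=1/2$ in (A) and for every $\nu<1/2$ in (B), even for sequences of signs with unit weights. In both cases the ratio $V_h(I)/B_h(I)$ can tend to zero.*

For bounded data, (A) allows every $\mu>1/2$, so this exponent is sharp. For the next result let $\pi_d(h)=d^{-1}(1-|h-2d|/d)_+$, a probability distribution on the lags between $d$ and $3d$.

**Theorem 2.5.** *Assume (M), (S) and (P). Then, as $d\to\infty$,*
$$
\sum_h\pi_d(h)\big(V_h(I)-B_h(I)\big)=o(|I|).
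$$

**Remark 2.6.**

1. Assumption (V) of Bastian (2024) takes kernel weights on a window, cuts the sample into much shorter blocks $J$, and requires $\sum_JV_h(J)$ to be at least of the order of the window length. If the eigenvalues of $\Sigma$ are at least $\lambda>0$, then $B_h(J)\ge\lambda^2\sum_{j\in J}w_j^2$. By Theorem 2.4, (V) then holds as soon as the extremal set contains one sufficiently large lag. The example in the introduction shows that no such bound holds at small lags.
2. For a white noise every lag is extremal. If its variances are bounded below and the number of lags diverges, Theorem 2.5 yields (V) under (P). By Theorem 2.2, the same bound cannot be demanded of all large lags.
3. The extremal examples are second order stationary and periodic in law, but not strictly stationary. We also leave open where in $[1/2,1]$ the critical value of $\nu$ lies.

## 3 Proofs

We use two published inequalities. If $\xi$ is $\mathcal F_a$-measurable, $\xi'$ is $\mathcal F^{a+k}$-measurable and $1/r+1/s<1$, then (Davydov, 1968)
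$$
|\operatorname{Cov}(\xi,\xi')|\le C\alpha(k)^{1-1/r-1/s}\|\xi\|_r\|\xi'\|_s.\tag{3.1}
$$
Under (P), and hence under (R), Theorem 1.1 of Shao (1995) gives, for centered $\xi_j=f_j(X_j)$, intervals $J$ and $r\ge2$,
$$
\Big\|\sum_{j\in J}\xi_j\Big\|_r\le C_r|J|^{1/2}\max_j\|\xi_j\|_r.\tag{3.2}
$$
Recall that $\alpha(k)\le\min(\beta(k),\rho(k))$. By (3.1), $\theta_k:=\sup_j\|\mathbb E[X_j|\mathcal F_{j-k}]\|_2$ therefore tends to zero uniformly under each of the four mixing conditions.

### 3.1 Proof of Theorem 2.1

Write $n=|I|$.

**Step 1: $n\le2\sqrt h$.** The intervals $I$ and $I+h$ are at distance at least $h/2$. Apply the definition of $\rho$ to $X_iX_j$ and $X_{i+h}X_{j+h}$, and note that $|\mathbb ES_h(I)|\le n\rho(h)$. This gives
$$
|V_h(I)-B_h(I)|\le Cn^2\rho(\lceil h/2\rceil)\le Cn/\log h.\tag{3.3}
$$

**Step 2: $2\sqrt h<n\le h\log h$.** Put $p=\lceil n/\sqrt h\rceil$, $m=\lceil n/p\rceil$ and $N=\lfloor h/m\rfloor$. Then $\sqrt h/2\le m\le2\sqrt h$ and $pm=(1+o(1))n$. After appending zero weights, $I$ consists of consecutive intervals $J_1,\dots,J_p$ of length $m$. Let $\eta=1/\log h$ and
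$$
T_b=m^{-1/2}\big(S_h(J_b)-\mathbb ES_h(J_b)\big)+\eta\zeta_b,
$$
where the $\zeta_b$ are iid standard normal and independent of $X$. Gram–Schmidt orthogonalization gives $T_b=\sum_{a\le b}L_{ba}e_a$ with orthonormal $e_a$ and $L_{bb}>0$. Define
$$
R_{b,i}=\sum_{a\le b-i}L_{ba}^2=\sup_W\,(\mathbb E[T_bW])^2,
$$
where $W=\sum_{a\le b-i}c_aT_a$ ranges over the combinations with $\|W\|_2=1$.

Fix such a $W$ and let $W_0=\mathbb E[W|X]$. The added noise forces $\sum c_a^2\le\eta^{-2}$. Hence $\|W_0\|_2\le1$ and $\|W_0\|_8^2\le Cpm/\eta^2\le Ch\log^3h$. The average $A=m^{-1}\sum_{j\in J_b}X_j^2$ satisfies $\|A-\mathbb EA\|_8\le Ch^{-1/4}$ by (3.2). Since $A\le1+\eta+\eta^{-5}|A-\mathbb EA|^6$, Hölder's inequality yields
$$
\mathbb E[W_0^2A]\le1+\eta+Ch^{-1/2}\log^8h=1+o(1).\tag{3.4}
$$
If $j$ is the $u$-th point of $J_b$, then $X_jW_0$ is $\mathcal F_{j+h-k}$-measurable for $k=\min(h,(i-1)m+u)$. Consequently
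$$
|\mathbb E[X_{j+h}X_jW_0]|\le\rho(k)\|X_jW_0\|_2.
$$
Summing over $j$ with the Cauchy–Schwarz inequality and (3.4), we obtain
$$
R_{b,i}\le(1+o(1))\,m\rho((i-1)m)^2\le\frac{(1+o(1))\kappa^2}{(i-1)\log^2((i-1)m)},\qquad2\le i\le N+1.\tag{3.5}
$$
For $i=1$, the first $\lceil\sqrt m\rceil$ points of $J_b$ contribute $O(m^{-1/4})$ to $\mathbb E[T_bW]$, by (3.3) and Lemma 3.1. The others contribute at most $(1+o(1))(\sum_{k>\sqrt m}\rho(k)^2)^{1/2}=o(1)$. Thus $R_{b,1}=o(1)$.

Now write $\sum_bT_b=\sum_{a\le b}L_{ba}e_a$ and split the sum according to $i=b-a$.

*The terms with $i=0$.* By (3.3), $L_{bb}^2=\mathbb ET_b^2-R_{b,1}=B_h(J_b)/m+o(1)$. By Lemma 3.1, this part has squared norm $B_h(I)/m+o(p)$.

*The terms with $i=1$.* The squared norm is at most $\sum_bR_{b,1}=o(p)$.

*The terms with $i>N$.* The squared norm is at most $p\sum_bR_{b,N+1}\le Cp^2/(N\log^2h)$. This is $o(p)$ because $p\le CN\log h$.

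*The terms with $2\le i\le N$.* Put $\omega_i=i\log(im)$, and set $L_{ba}=0$ for indices outside $\{1,\dots,p\}$. By the Cauchy–Schwarz inequality the squared norm is at most
$$
\Big(\sum_{i=2}^N\omega_i^{-1}\Big)\sum_{b=1}^p\sum_{i=2}^N\omega_iL_{b,b-i}^2 .
$$
The first factor equals $\log\frac{\log(Nm)}{\log m}+o(1)=\log2+o(1)$. Since $\omega_i-\omega_{i-1}\le\log(im)+1$, summation by parts and (3.5) give
$$
\sum_{i=2}^N\omega_iL_{b,b-i}^2\le\omega_2R_{b,2}+\sum_{i=3}^N(\omega_i-\omega_{i-1})R_{b,i}\le\kappa^2\log2+o(1).
$$
So this part has norm at most $(\kappa\log2+o(1))\sqrt p$.

As $\|\sum_bT_b\|_2^2=V_h(I)/m+\eta^2p$, the triangle inequality proves the theorem in this range.

**Step 3: $n>h\log h$.** By Steps 1 and 2, Lemma 3.2 applies with $H=h$ and $l=\lfloor h\log h\rfloor$. Together with Lemma 3.1, it provides a partition of $I$ into intervals $J$ of length at most $l$ such that
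$$
V_h(I)=\sum_JV_h(J)+o(n),\qquad B_h(I)=\sum_JB_h(J)+o(n).
$$
By Step 2, the vectors $(\sqrt{V_h(J)})_J$ and $(\sqrt{B_h(J)})_J$ are at Euclidean distance at most $(\kappa\log2+o(1))\sqrt n$. This finishes the proof. ∎

**Lemma 3.1.** *Assume (M) and (S). Then $0\le B_h(I)\le\Lambda|I|$. For every partition of $I$ into $N$ intervals $J$ and every $k\ge1$,*
$$
\Big|B_h(I)-\sum_JB_h(J)\Big|\le2k^2N+2\Lambda\theta_k^2|I|.
$$

*Proof.* For the first claim apply (S) to $\sum w_jX_jX'_{j+h}$ conditionally on $X'$. Testing $X_j$ against linear combinations of the $X_i$ shows that
$$
\sum_i\Sigma_{ij}^2\le\Lambda,\qquad\sum_{i\le j-k}\Sigma_{ij}^2\le\Lambda\theta_k^2.\tag{3.6}
$$
So the pairs with $|i-j|\ge k$ contribute at most $2\Lambda\theta_k^2|I|$ in absolute value. At most $2k^2N$ of the other pairs lie in different intervals, and each contributes at most $1$. ∎

**Lemma 3.2.** *Assume (P). Let $V$ be a convex combination of $V_1,\dots,V_H$, and suppose that $V(J)\le v|J|$ whenever $|J|\le l$. Halve an interval $I$ with $|I|>l$ repeatedly, stopping at pieces $J$ of length at most $l$. These pieces have length at least $l/2$, and $V(I)=\sum_JV(J)+o(v|I|)$ as $l/H\to\infty$.*

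*Proof.* Let $v_r=\sup\{V(J)/|J|:|J|\le2^rl\}$. Take $J$ with $2^{r-1}l<|J|\le2^rl$ and halves $J_1,J_2$. Let $k=\lceil|J|^{1/2}\rceil$, and let $G$ consist of the first $H+k$ points of $J_2$. Then
$$
|V(J)-V(J_1)-V(J_2)|\le2\sqrt{V(J_1)}\Big(\sqrt{V(G)}+\rho(k)\sqrt{V(J_2\setminus G)}\Big)\le v_{r-1}\vartheta_r|J|,
$$
where $\vartheta_r=C\big((H/(2^rl))^{1/2}+(2^rl)^{-1/4}+(2^rl)^{-c/2}\big)$. Thus $v_r\le(1+\vartheta_r)v_{r-1}$. Since $\sum_r\vartheta_r\to0$, eventually $v_r\le2v$ for all $r$. The intervals that are split at a given $r$ are disjoint, so the total error is at most $2v|I|\sum_r\vartheta_r$. ∎

### 3.2 Proof of Theorem 2.2

Fix $0<\epsilon<1/4$ and $0<|\lambda|<\kappa$, and let $y$ be the sign sequence of Theorem 4.1. Let $(Y_t)_{t\in\mathbb Z}$ be a concatenation of independent copies of $(y_1,\dots,y_h)$, which we call rows. Take iid uniform signs $X_1,\dots,X_h$ independent of $Y$, and extend them in both directions by
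$$
X_t=X_{t-h}Y_t.
$$
Any $h$ consecutive values of $X$ are then iid uniform and independent of $Y$. So $\mathbb E[X_tX_{t'}]=0$ if $h\nmid t-t'$. For the other pairs $t\ne t'$, $X_tX_{t'}$ is a product of centered entries of different rows. Hence $X$ is a white noise, and by Theorem 4.1
$$
\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^nX_jX_{j+h}=\frac1h\operatorname{Var}\sum_{t=1}^hy_t\longrightarrow\Big(1+\lambda\log\frac{1-\epsilon}{1/2+\epsilon}\Big)^2.\tag{3.7}
$$

To verify (R), fix $a$ and $k\ge2$. The field $\mathcal F_a$ is generated by $U=(X_t)_{a-h<t\le a}$ and $Y^-=(Y_t)_{t\le a}$. The field $\mathcal F^{a+k}$ is generated by $U'=(X_t)_{a+k\le t<a+k+h}$ and $Y^+=(Y_t)_{t\ge a+k+h}$. No row meets both $Y^-$ and $Y^+$, so these two are independent. Index $U$ and $U'$ by residues modulo $h$. For a set $A$ of residues we have
$$
U'_A=U_AY_{S(A)},\qquad S(A)=\{t:\ a<t<a+k+h,\ t\bmod h\in A\}.
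$$
Expand centered square integrable functions of the past and the future as $f=\sum_AU_Af_A(Y^-)$ and $g=\sum_AU'_Ag_A(Y^+)$. Then $\mathbb E[fg]=\sum_A\mathbb E[f_Ag_AY_{S(A)}]$. By independence, the term $A=\emptyset$ vanishes and $\|f_Ag_A\|_2=\|f_A\|_2\|g_A\|_2$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
|\mathbb E[fg]|\le\|f\|_2\|g\|_2\max_{A\ne\emptyset}\big\|\mathbb E[Y_{S(A)}|Y^-,Y^+]\big\|_2.
$$
The conditional expectation is a product of independent factors, one for each row that meets $S(A)$. Each row is observed from at most one side, and $y$ is reversible. So each factor is controlled by the coefficients $\delta(\cdot)$ of Theorem 4.1.

Suppose that $S(A)$ meets only one row. Then it contains no two points at distance $h$, which forces $k\le h$ and $S(A)\subset[a+k,a+h]$. The norm is at most $\delta(k)\le\kappa/(\sqrt k\log k)$.

Otherwise $S(A)$ meets at least $j=\max(2,\lceil k/h\rceil)$ rows. For large $h$, uniformly in $j\ge2$, the norm is at most
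$$
\delta(1)^j\le h^{-j(1/4+\epsilon/2)}\le\frac{\kappa}{\sqrt{jh}\log(jh)}\le\frac\kappa{\sqrt k\log k}.
$$
Thus (R) holds for all large $h$. The limits in (3.7) come arbitrarily close to $s^2$, so a diagonal choice of $(\epsilon,\lambda)$ completes the proof. For the finitely many remaining $h$ we use iid signs. ∎

### 3.3 Proof of Theorem 2.4

Fix $\epsilon>0$, write $n=|I|$ and set $w_j=0$ outside $I$. In both cases of (i) we choose a block length $m$ that does not depend on $h$. For $n<m$, the argument for (3.3), combined with (3.1), gives $V_h(I)-B_h(I)=o(1)$. We may therefore assume $n\ge m$.

**Proof of (i) under (A).** We may assume $\mu<1$. Choose $r\ge2$ such that $\mu'=\mu(1-2/q-1/r)>1/2$. If $W$ is $\mathcal F_{j+h-k}$-measurable, then (3.1) gives
$$
|\operatorname{Cov}(X_jX_{j+h},W)|\le Ck^{-\mu'}\|W\|_r.
$$
Indeed, for $k\le2h$ we separate $X_{j+h}$ from $X_j(W-\mathbb EW)$, and otherwise we separate $X_jX_{j+h}$ from $W$. The distance is at least $k/2$ in both cases.

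Cover $I$ by consecutive intervals $J_1,\dots,J_p$ of length $m$, with $pm\le2n$. Put $T_b=m^{-1/2}(S_h(J_b)-\mathbb ES_h(J_b))$ and $\mathcal G_b=\mathcal F_{\min I-1+bm+h}$. For $\mathcal G_{b-i}$-measurable $W$ and $i\ge1$ we obtain
$$
|\mathbb E[T_bW]|\le Cm^{1/2-\mu'}i^{-\mu'}\|W\|_r.\tag{3.8}
$$
Let $\tau$ denote clipping at $\pm M$, and let $D_b=\tau(T_b)-\mathbb E[\tau(T_b)|\mathcal G_{b-1}]$. By Burkholder's inequality, a sum of $2^s$ of these martingale differences has $L^r$-norm at most $CM2^{s/2}$. Grouping the indices $a<b$ dyadically by $b-a$ and using (3.8) gives $|\mathbb E[T_b\sum_{a<b}D_a]|\le CMm^{1/2-\mu'}$. Moreover, $\mathbb E[T_bD_a]=0$ for $a>b$, and $\mathbb E[T_bD_b]\ge\mathbb E\tau(T_b)^2-CMm^{1/2-\mu'}$. Hence
$$
\frac{V_h(I)}m\ge2\,\mathbb E\Big[\sum_bT_b\sum_aD_a\Big]-\sum_a\mathbb ED_a^2\ge\sum_b\mathbb E\tau(T_b)^2-CpMm^{1/2-\mu'}.
$$

Let $\xi_b=m^{-1/2}\sum_{j\in J_b}w_jX_jX'_{j+h}$. For fixed $m$ and $M$ we have $\mathbb E\tau(T_b)^2=\mathbb E\tau(\xi_b)^2+o(1)$. To see this, restrict the $2m$ variables to a large cube, approximate $\tau^2$ by a polynomial, and apply (3.1) to each monomial. By Lemma 3.3 we can choose $M$, independently of $m$, such that $\mathbb E\tau(\xi_b)^2\ge B_h(J_b)/m-\epsilon$. Taking $m$ large and using Lemma 3.1 yields $V_h(I)\ge B_h(I)-C\epsilon n$ for large $h$.

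**Proof of (i) under (B).** Variances are not stable under small changes in total variation, so we work with a minorant that is. For a random element $O$ and an independent standard normal $Z$ define
$$
\mathcal D_t(\xi|O)=\mathbb E\operatorname{Var}(\xi\mid\xi+\sqrt tZ,\,O).
$$
Its properties are collected in Lemma 3.4.

Shift time so that $I=\{0,\dots,n-1\}$. Call $j$ red if $\lfloor(j+\lfloor h/2\rfloor)/h\rfloor$ is even, and blue otherwise. Let $O$ be the collection of all blue variables, and let $t_1<t_2<\dots$ be the non-negative red times. Exactly one of $j$ and $j+h$ is red, so
$$
S_h(I)=\sum_iU_i,\qquad U_i=X_{t_i}C_{t_i},\qquad C_j=w_jX_{j+h}+w_{j-h}X_{j-h},
$$
and each $C_{t_i}$ is a function of $O$. Distinguishing $n\le h/2$ from $n>h/2$ shows that $U_i=0$ for $i>3n$. Choose $N=2^Rm\in[3n,6n]$. Level $r$ is the partition of $\{1,\dots,N\}$ into intervals $A$ of length $2^rm$. We write $U(A)=\sum_{i\in A}U_i$.

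*Level $0$.* Call $A$ good if $J_A=\{t_i:i\in A\}$ is an interval at distance at least $\sqrt h$ from all blue times. The other intervals contain $O(N(\sqrt h+m)/h)=o(n)$ indices in total. For good $A$, the joint law of $(X_j)_{j\in J_A}$ and $O$ is within $3\beta(\lfloor\sqrt h\rfloor)$ of the product law. By Lemma 3.3 and Lemma 3.4(iii), (iv), there is a $T\ge1$, independent of $m$, such that
$$
\mathcal D_{Tm}(U(A)|O)\ge\sum_{i,j\in J_A}\Sigma_{ij}\mathbb E[C_iC_j]-\epsilon m-o(1)=B_h(J_A)+B_h(J_A-h)-\epsilon m-o(1).
$$
The intervals $J_A$ and $J_A-h$ with $A$ good are disjoint. There are $O(n/m)$ of them, and they cover all but $o(n)$ points of $I$. For large $m$, and then large $h$, Lemma 3.1 therefore gives
$$
\sum_{A\text{ at level }0}\mathcal D_{Tm}(U(A)|O)\ge B_h(I)-C\epsilon n.\tag{3.9}
$$

*Level $r\ge1$.* Put $l=2^rm$ and $k=\lfloor l^{1/4}\rfloor$. Let $O_r=O$ if $k\le h$, let $O_r$ be trivial otherwise, and let $O_0=O$. Take $A$ at level $r$ with halves $A_1,A_2$, and obtain $A_2'$ by deleting the first $3k$ indices of $A_2$. The deleted terms have total $L^1$-norm at most $Ck$.

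If $k\le h$, the deleted red times contain $k$ consecutive integers. Replace the joint law of the variables to their left and right by the product law, at a cost of at most $\beta(k)$ in total variation. Under the product law, $U(A_1)$ and $U(A_2')$ are conditionally independent given $O$. If $k>h$, these two sums depend on times at distance at least $3k-2h\ge k$, and they can be made independent at the same cost. In both cases Lemma 3.4(i)–(iii) gives
$$
\mathcal D_{Tl}(U(A)|O_r)\ge\sum_{i=1}^2\mathcal D_{Tl/2}(U(A_i)|O_{r-1})-CTl\,\epsilon_r\log(e/\epsilon_r),
$$
where $\epsilon_r=C(\log(2^rm))^{-\nu}$ dominates both $\beta(k)$ and $k/\sqrt l$.

The total loss over all intervals and levels is at most $CTn\sum_r\epsilon_r\log(e/\epsilon_r)$. Since $\nu>1$, this is below $\epsilon n$ for large $m$. Finally $V_h(I)\ge\mathcal D_{TN}(S_h(I)|O_R)$, and (3.9) completes the proof.

**Proof of (ii).** For (A), apply Theorem 2.2 with $\kappa=2$ and $s=0$.

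For (B), put $p=h^2$, $m=h^3$, $\eta=1/\log\log h$ and $H=\sum_{i\le h}1/i$. Let $(G_1,\dots,G_p)$ be centered Gaussian with covariance matrix $\Gamma$, where
$$
\Gamma_{bb}=1,\qquad\Gamma_{ab}=-\frac{1-\eta}{2H|a-b|}\quad\text{for }1\le|a-b|\le h,
$$
and all other entries are zero. Diagonal dominance shows that the eigenvalues of $\Gamma$ are at least $\eta$. Let $y_1,\dots,y_{pm}$ be the blocks driven by the $G_b$, as defined in Section 4. Start from iid uniform signs $X_1,\dots,X_h$ and set $X_{t+h}=X_ty_t$ for $t\le pm$. Concatenate independent copies of this segment.

We have $\operatorname{Var}\sum_bG_b\le\eta p+h$. So Lemma 4.2(i) gives
$$
\operatorname{Var}\sum_ty_t\le2m(\eta p+h)+Cp^2=o(pm).
$$
Only $h$ lagged products connect a segment to the next one. Hence the long-run variance at lag $h$ is $o(1)$.

A non-zero $\Sigma_{tt'}$ with $t\ne t'$ equals $\mathbb Ey_S$ for a progression $S$ with difference $h$. By Lemma 4.2(ii) it is at most $m^{-1/2}$ in absolute value. If $|S|\ge11$, some block contains between $6$ and $m/2$ points of $S$, and the bound improves to $Cm^{-3}$. Thus $\sum_{t'\ne t}|\Sigma_{tt'}|=o(1)$. This gives (S) and $B_h(I)=(1+o(1))|I|$.

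Now cut a segment after time $a$. The signs $y_t$ with $a-h<t\le a$ lie in two consecutive blocks $b$ and $b+1$. Let $\Gamma^0$ arise from $\Gamma$ by making the four groups $(G_i)_{i<b}$, $G_b$, $G_{b+1}$ and $(G_i)_{i>b+1}$ independent. Under $\Gamma^0$, every sign that links the past to the future is uniform and independent of all other $y_t$. The past and the future of $X$ are then independent.

The total variation distance between the two Gaussian laws is at most a constant times the Frobenius norm of $(\Gamma^0)^{-1/2}(\Gamma-\Gamma^0)(\Gamma^0)^{-1/2}$ (Devroye et al., 2018, Theorem 1.1). The eigenvalues of $\Gamma^0$ are at least $\eta$, and $\|\Gamma-\Gamma^0\|_F^2\le C/H$. Hence $\beta(1)\le C/(\eta\sqrt{\log h})$. Since $\beta(k)=0$ for $k>h^5+h$, we obtain $\beta(k)\le(\log k)^{-\nu}$ for all $k\ge2$ once $h$ is large. ∎

**Lemma 3.3.** *Let the assumptions of Theorem 2.4(i) hold. Let $J$ be an interval and let $(C_j)_{j\in J}$ be independent of $X$, with $\|C_j\|_4\le2K$ and $\mathbb E(\sum c_jC_j)^2\le4\Lambda\sum c_j^2$ for all $(c_j)$. The squares of all such variables $|J|^{-1/2}\sum_{j\in J}X_jC_j$ are uniformly integrable.*

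*Proof.* Write $X_j=\mathbb E[X_j|\mathcal F_{j-k}]+(X_j-\mathbb E[X_j|\mathcal F_{j-k}])$. The first parts contribute at most $2\sqrt\Lambda\,\theta_k$ in $L^2$. Given $(C_j)$, the second parts contribute a sum of $k$ martingales, whose $L^4$-norm is at most $Ck$ by Burkholder's inequality. Since $\theta_k\to0$, the claim follows. ∎

**Lemma 3.4.**

*(i) $\mathcal D_t(\xi|O)\le\mathcal D_t(\xi)\le\operatorname{Var}\xi$, where $\mathcal D_t(\xi)$ refers to trivial $O$.*

*(ii) If $\xi_1,\xi_2$ are conditionally independent given $O$, then $\mathcal D_{2t}(\xi_1+\xi_2|O)\ge\mathcal D_t(\xi_1|O)+\mathcal D_t(\xi_2|O)$.*

*(iii) If $\mathbb P(O\ne O')+\mathbb E\min(1,|\xi-\xi'|/\sqrt t)\le\epsilon\le1$, then $|\mathcal D_t(\xi|O)-\mathcal D_t(\xi'|O')|\le Ct\epsilon\log(e/\epsilon)$.*

*(iv) On any family with $\mathbb E[\xi|O]=0$ and uniformly integrable $\xi^2$, we have $\mathcal D_t(\xi|O)-\mathbb E\xi^2\to0$ uniformly as $t\to\infty$.*

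*Proof.* Additional conditioning decreases an expected conditional variance, which gives (i). For (ii), split the noise into two independent halves and condition on both $\xi_i+\sqrt tZ_i$. The conditional variances then add.

For (iii), note that $\mathcal D_t(\xi|O)=t\inf_f\mathbb E(Z-f(\xi/\sqrt t+Z,O))^2$. The optimal $f$ is a conditional expectation of $Z$. By Jensen's inequality, clipping it at $\pm M$ increases the expectation by at most $\mathbb E(|Z|-M)_+^2\le Ce^{-M^2/2}$. Let $\varphi$ be the standard normal density. For $|f|\le M$ and $M\ge1$, the function
$$
x\mapsto\mathbb E(Z-f(x+Z,o))^2=\int(u-x-f(u,o))^2\varphi(u-x)\,du
$$
and its derivative are bounded by $CM^2$. Now take $M^2=2\log(e/\epsilon)$.

For (iv), let $g=\mathbb E[\xi|\xi/\sqrt t+Z,O]$, so that $\mathcal D_t(\xi|O)=\mathbb E\xi^2-\mathbb Eg^2$. For $|f|\le1$, the function $F(x,o)=\mathbb Ef(x+Z,o)$ is $1$-Lipschitz in $x$. Since $\mathbb E[\xi F(0,O)]=0$, we get
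$$
\mathbb E|g|=\sup_f\mathbb E[\xi F(\xi/\sqrt t,O)]\le\mathbb E\xi^2/\sqrt t.
$$
The variables $g^2$ are uniformly integrable, so $\mathbb Eg^2\to0$ uniformly. ∎

### 3.4 Proof of Theorem 2.5

First let $n=|I|\le Ld$ with $L$ fixed. We have
$$
V_h(I)-B_h(I)=\sum_{i,j\in I}w_iw_j\big(\Sigma_{i,j+h}\Sigma_{i+h,j}+\operatorname{cum}(X_i,X_{i+h},X_j,X_{j+h})\big).
$$
By (3.6), the products of covariances contribute at most $2\Lambda\theta_dn$. The average of the cumulant terms is
$$
\sum_{i,j\in I}\ \sum_{i',j'\in I'}w_iw_j\,\pi_d(i'-i)\,\mathbb 1\{i'-i=j'-j\}\operatorname{cum}(X_i,X_{i'},X_j,X_{j'}),\qquad I'=I+[d,3d].
$$
Write $\pi_d$ and the indicator as Fourier integrals over $[0,1]$. By positivity of the Fejér kernel, the transform of $\pi_d$ has $L^1$-norm $1/d$. So the last display is at most $d^{-1}\sup|\operatorname{cum}(F_1,F_2,F_3,F_4)|$ in absolute value. Here $F_1,F_3$ are sums of the $X_j$ over $I$ and $F_2,F_4$ are sums over $I'$, all with coefficients of modulus at most one. It suffices to show that this cumulant is $o(nd)$.

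Suppose four variables split into a non-empty earlier group and a non-empty later group at distance $k$. Then their cumulant is at most $C\rho(k)$ times the product of their $L^6$-norms. Indeed, it vanishes once every moment in its expansion is factorized over the two groups. Together with (3.2), this settles the case $n\le d/2$.

For $n>d/2$, all four sums are supported on an interval of length $N=(L+3)d$. Cut it into $r$ nearly equal pieces and delete the last $\lceil\sqrt N\rceil$ points of each. By (3.2), the deletion changes the cumulant by $o(N^2)$ for fixed $r$. The terms involving different pieces are also $o(N^2)$. The remaining terms sum to $O(r(N/r)^2)$. As $r$ is arbitrary, the cumulant is $o(N^2)=o(nd)$.

The theorem thus holds for $n\le Ld$ with any fixed $L$, and hence for some $L=L_d\to\infty$. Lemma 3.2 with $V=\sum_h\pi_d(h)V_h$ and $H=3d$, combined with Lemma 3.1, extends it to all $n$. ∎

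## 4 Sign Sequences with Prescribed Block Sums

Tusnády's inequality (Bretagnolle and Massart, 1989) states that for a standard normal $G$ there is a function $s_n(G)$, distributed as a sum of $n$ iid uniform signs, with $|s_n(G)-\sqrt nG|\le2+G^2/4$.

We define a *block of length $m$ driven by $G$* as follows. Take $m-1$ signs with sum $s_{m-1}(G)$, append an independent uniform sign, and permute the $m$ signs uniformly at random. The block is exchangeable and its sum has the binomial law, so it is uniform on $\{\pm1\}^m$. Different blocks use independent auxiliary randomness.

Fix $0<\epsilon<1/4$ and $0<|\lambda|<\kappa$. For large $h$ put $m=\lceil h^{1/2+\epsilon}\rceil$, $i_0=\lceil\log h\rceil$ and $N=\lfloor h^{1/2-2\epsilon}\rfloor$. With iid standard normal $\zeta_b$, define
$$
G_b=\psi_0\zeta_b+\sum_{i=i_0}^N\psi_i\zeta_{b-i},\qquad\psi_i=\frac\lambda{i\log(im)},
$$
where $\psi_0>0$ is chosen so that $\operatorname{Var}G_b=1$, and all other $\psi_i$ are zero. Let $(y_t)_{t\in\mathbb Z}$ be the concatenation of the blocks driven by the $G_b$, with block $1$ starting at $t=1$. Stationary Gaussian sequences are reversible, so $(y_{1-t})_t$ has the same law as $(y_t)_t$. Put
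$$
\delta(k)=\sup\big\{\|\mathbb E[y_S\mid y_t,\ t\le a]\|_2:\ a\in\mathbb Z,\ \emptyset\ne S\subset[a+k,\infty)\text{ finite}\big\}.
$$

**Theorem 4.1.** *For large $h$ we have $\delta(1)\le m^{-1/2}$ and $\delta(k)\le\kappa/(\sqrt k\log k)$ for $2\le k\le h$. Moreover,*
$$
\frac1h\operatorname{Var}\sum_{t=1}^hy_t\to\Big(1+\lambda\log\frac{1-\epsilon}{1/2+\epsilon}\Big)^2.
$$

*Proof.* Let $r_j^2=\sum_{i\ge j}\psi_i^2$. Then $r_j=r_{i_0}$ for $1\le j\le i_0$, and
$$
r_j\le\frac{|\lambda|}{\sqrt{j-1}\,\log(jm)}\qquad\text{for }j\ge i_0.\tag{4.1}
$$

Let $t=\max S$ lie in block $b$. Condition on $(\zeta_i)_{i<b}$, on all earlier blocks and on the other signs of block $b$. The earlier variables affect block $b$ only through $\sum_{i\ge1}\psi_i\zeta_{b-i}$, whose correlation with $G_b$ is $r_1$. So Lemma 4.2(iii) gives
$$
\delta(k)\le\delta(1)\le\frac{Cr_1}{\sqrt m}\le\frac C{\sqrt{i_0m}\,\log m}.
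$$
Since $i_0\to\infty$, this proves the bounds for $k\le m$.

Now let $m<k\le h$ and $j=\lfloor k/m\rfloor$. The set $S$ begins at least $j$ blocks after the block containing $a$. In the conditional expectation we may therefore replace $y_S$ by $\prod_b\phi_{S_b}(G_b)$, where $S_b$ is the part of $S$ in block $b$ and $\phi$ is as in Lemma 4.2. We use two classical facts on a standard Gaussian pair $(G,G')$ with correlation at most $r$ in absolute value:

- For centered $f(G)$ we have $\|\mathbb E[f(G)|G']\|_2\le r\|f(G)\|_2$ (Gebelein, 1941).
- For all $f,g$ we have $\mathbb E|f(G)g(G')|\le\|f(G)\|_{1+r}\|g(G')\|_{1+r}$ (Nelson, 1973).

If $S$ meets one block, the first fact and Lemma 4.2(ii) give the bound $r_j/\sqrt m$. Apply (4.1) to $j'=\max(j,i_0)$. Since $k\le(j'+1)m$, $j'\to\infty$ and $|\lambda|<\kappa$, the bound is at most $\kappa/(\sqrt k\log k)$.

If $S$ meets two blocks $b\ne b'$, we bound the other factors by $1$. We have $|\operatorname{Cov}(G_b,G_{b'})|\le r_1\to0$. The second fact, applied to the squares, gives
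$$
\|\phi_{S_b}(G_b)\phi_{S_{b'}}(G_{b'})\|_2\le m^{-1/(1+r_1)}\le h^{-1/2-\epsilon/2}\le\frac\kappa{\sqrt h\log h}.
$$
This proves the bounds on $\delta$.

Finally let $p=\lfloor h/m\rfloor$, so that $N=o(p)$ and $p=o(m)$. By Lemma 4.2(i), $\sum_{t=1}^hy_t$ differs from $\sqrt m\sum_{b=1}^pG_b$ by $O(p+\sqrt m)=o(\sqrt h)$ in $L^2$. Since $\sum_i|\psi_i|$ is bounded, $\operatorname{Var}\sum_{b=1}^pG_b=p(\sum_i\psi_i)^2+O(N)$. It remains to note that $\psi_0\to1$ and $\sum_{i\ge1}\psi_i\to\lambda\log\frac{1-\epsilon}{1/2+\epsilon}$. ∎

**Lemma 4.2.** *Let $(y_1,\dots,y_m)$ be a block driven by $G$.*

*(i) $|\sum_ty_t-\sqrt mG|\le C(1+G^2)$.*

*(ii) For $S\ne\emptyset$, the function $\phi_S(G)=\mathbb E[y_S|G]$ is centered and bounded by $1$. It vanishes if $|S|=m$. Otherwise $\|\phi_S(G)\|_2\le\binom m{|S|}^{-1/2}\le m^{-1/2}$.*

*(iii) Let $(Z,G)$ be a standard Gaussian pair with correlation $r\ge0$, independent of the auxiliary randomness. If $r$ is below an absolute constant, then $\|\mathbb E[y_t|Z,(y_u)_{u\ne t}]\|_2\le Cr/\sqrt m$.*

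*Proof.* Part (i) follows from Tusnády's inequality. For (ii), exchangeability allows us to replace $y_S$ by the average of the $\binom m{|S|}$ orthonormal variables $y_{S'}$ with $|S'|=|S|$. If $|S|=m$, the appended sign makes the conditional expectation vanish.

For (iii), let $\mathbb P_0$ be the law under which $Z$ is independent of $(G,y)$. The true law has density $\ell=\ell(Z,G)$ with respect to $\mathbb P_0$, where
$$
\log\ell(z,g)=-\tfrac12\log(1-r^2)+\frac{2rzg-r^2(z^2+g^2)}{2(1-r^2)}.
$$
Let $\mathcal H=\sigma(Z,(y_u)_{u\ne t})$, $\tilde G=m^{-1/2}\sum_{u\ne t}y_u$ and $\tilde\ell=\ell(Z,\tilde G)$. Then $\mathbb E_0[y_t\tilde\ell|\mathcal H]=0$. Bayes' formula and the Cauchy–Schwarz inequality give
$$
\mathbb E\big[\mathbb E[y_t|\mathcal H]^2\big]=\mathbb E_0\Big[\frac{\mathbb E_0[y_t(\ell-\tilde\ell)|\mathcal H]^2}{\mathbb E_0[\ell|\mathcal H]}\Big]\le\mathbb E_0\Big[\frac{(\ell-\tilde\ell)^2}\ell\Big].
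$$
Put $Q=1+Z^2+G^2+\tilde G^2$. For $g$ between $G$ and $\tilde G$ we have $|\log\ell(Z,g)|\le CrQ$ and $|\partial_g\log\ell(Z,g)|\le Cr\sqrt Q$. By (i), $|G-\tilde G|\le CQ/\sqrt m$. So the right-hand side is at most $Cr^2m^{-1}\mathbb E_0[Q^3e^{CrQ}]$. The last expectation is bounded for small $r$, because $Z$, $G$ and $\tilde G$ are sub-Gaussian uniformly in $m$. ∎
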